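\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{Class-Priced Reservoir (CPR): Tight Competitive Bounds for
One-Pass Multi-Label Replay with Bounded Gradients and Extra Capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A replay buffer has to discard samples before it knows which classes will recur and which will occur together.
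If a sample carries up to $k$ labels, one slot can serve several classes, and the best use of memory changes as the stream unfolds.
We determine how closely a one-pass buffer can follow it.
The task is to estimate the mean gradient of each class, where the stream is arbitrary but fixed in advance, and the gradients are bounded, unknown at storage time, and independent of the sampler's randomness.
The benchmark is the smallest worst-class root-mean-square error that offline selection of $m$ samples, with any estimator, can guarantee on every prefix seen so far.
We propose the Class-Priced Reservoir (CPR), which needs upper bounds on $k$ and on the stream length.
With $1200m$ slots and a table of labels, CPR stays within a factor $O(\log k/\log\log k)$ of the benchmark on every stream, for any number of classes.
We prove that this factor is optimal.
More generally, for large $k$ and $Am$ slots with $1200\le A\le k^{1/10}$, the best factor that holds for all $m$ is $\Theta(\log k/\log(A\log k))$.
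For constant $A$, equal per-class quotas can lose a factor $\Omega(k^{1/2})$ under every admission gate, and coordinated multi-objective sampling can lose $\Omega(k^{1/3})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Replay-based class-incremental learning keeps a small buffer of past samples and uses it in place of the past data when the model is updated \cite{chaudhry,icarl}.
Mahanty, Jin, and Zeng \cite{clar} apply it to hazard diagnosis in manufacturing, where raw samples are very large, hazards co-occur, and classes appear and recur irregularly.
They give every class the same quota, admit samples through a learned gate, and measure a partition by the error of its replay gradient.
Their error analysis treats one partition with a fixed quota and independent, identically distributed (i.i.d.) arrivals.
Among the effects that it leaves out, they list changing quotas and the coupling of partitions by multi-label samples.

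These two effects raise a question that comes before the choice of a gate: \textit{how should a single buffer be shared among overlapping classes, so that each of them can be replayed accurately?}
Three difficulties arise.
(i)~The value of a sample depends on the whole pattern of co-occurrence, and class counts do not reveal it.
(ii)~The best buffer can be biased, since it may ignore a small part of each class in order to concentrate on shared samples.
(iii)~Eviction is final, although a burst of arrivals can make the best buffer switch to samples that it previously ignored.

Existing rules avoid these difficulties by looking only at class counts when they divide the memory.
We show that the two standard rules of this kind lose a power of $k$, the largest number of labels on a sample.
The unavoidable loss turns out to be smaller than $\log k$.

To attain it, we propose the Class-Priced Reservoir (CPR).
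Each class charges a price for losing accuracy, and the price grows exponentially with the accuracy it has already lost.
A sample is thinned when the memory saved pays for the price increases of all its classes.
We establish four results, all for streams fixed in advance and for bounded gradients that are unknown at storage time and independent of the sampler's randomness.
\begin{itemize}
\item We characterize the best offline error on every labeled data set, over all sampling designs and all estimators, up to constant factors in error and expected capacity (Theorem~\ref{thm:offline}).
\item We prove that CPR, given a constant multiple of the capacity and bounds on $k$ and on the stream length, is within $O(\log k/\log\log k)$ of the largest offline error over the prefixes seen so far (Theorem~\ref{thm:upper}). The factor depends neither on the number of classes nor on the length of the stream.
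\item We prove a matching lower bound, at suitable capacities, for all one-pass samplers and all estimators (Theorem~\ref{thm:lower}). The two bounds give the order of the trade-off between error and extra capacity for capacity ratios from $1200$ to $k^{1/10}$.
\item We show that, at any constant capacity ratio, equal quotas can lose $\Omega(k^{1/2})$ and coordinated sampling can lose $\Omega(k^{1/3})$, whatever estimator is used (Proposition~\ref{prop:rules}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:method} defines the problem and the sampler.
Section~\ref{sec:theory} states the guarantees, Section~\ref{sec:compare} compares them with those of existing rules, and Section~\ref{sec:conclusion} closes with open questions.

\section{Related Work}\label{sec:related}

\subsection{Memory Update for Replay}
Reservoir sampling \cite{vitter} keeps a uniform subset of a stream.
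Class-Balancing Reservoir Sampling \cite{cbrs} equalizes the space given to the classes, and the gated sampler of \cite{clar} changes which samples fill that space.
Partitioning Reservoir Sampling \cite{prs} steers the label counts of a multi-label buffer toward target proportions.
Other methods select by features or gradients of the current model \cite{icarl,gss}, or schedule retrieval from a given buffer \cite{dai}.
We know of no guarantee for these methods relative to the best shared buffer.
If the future losses are known to lie in a smooth family over fixed features, discrepancy methods can improve on random sampling \cite{karnin,carrell}.
We study the complementary case in which future encoders are unrestricted.

\subsection{Sampling for Several Objectives}
Offline allocation of a sample under several variance constraints is a classical convex program \cite{bethel}.
Congressional samples \cite{acharya} and multi-objective samples \cite{cohen} take the maximum of the sampling rates requested by the individual objectives.
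The latter are the closest streaming method to ours.
Cohen \cite{cohen} shows that their size is necessary when unbiased estimates are required on \textit{every segment} of every objective.
Our criterion concerns class means of bounded quantities and permits much smaller samples.
For disjoint strata, Nguyen et al.\ \cite{nguyen} prove that a streaming sampler can lose a variance factor linear in the number of strata against the optimum for the current prefix.
A similar obstruction dictates our choice of benchmark (Proposition~\ref{prop:rules}(c)).

\subsection{Online Resource Allocation}
Exponential prices and doubling a guess of the optimum come from online routing and load balancing \cite{aap,aafpw}; see also \cite{bn}, and \cite{gn} for bounds in terms of sparsity.
Our lower bound repeatedly narrows a random set of candidates, as does the load-balancing bound of \cite{anr}.
We also use inverse-probability weights \cite{ht}, the idea of trading their variance for bias \cite{ionides}, and the two-hypothesis method for minimax bounds \cite{tsybakov}.
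The new difficulty is that the constraints of different classes relax at unrelated times, arbitrarily often, while memory must be recovered from old samples.
Lemma~\ref{lem:price} handles this without a loss that grows with time.

\section{Methodology}\label{sec:method}

\subsection{Problem Setting}\label{sec:setting}

\textit{Samples and labels.}
Samples $1,2,\dots,T$ arrive in order.
Sample $i$ has a nonempty label set $Y_i$ with $|Y_i|\le k$, and new classes can appear at any time.
At time $t$, class $c$ consists of $I_c=\{i\le t:c\in Y_i\}$ and has size $N_c=|I_c|$.
We consider only classes with $N_c\ge1$ and suppress $t$ when it is clear.

\textit{Replay error.}
A \textit{query} $g$ assigns to each sample of a class a vector of Euclidean norm at most one, in any dimension.
It represents the normalized gradient of a future model, and the quantity needed for training is
\[
\bar g_c=\frac1{N_c}\sum_{i\in I_c}g(i).
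\]
A \textit{summary} of capacity $m$ consists of a random set $S$ of at most $m$ samples, arbitrary side information, and an estimator for each class.
The set and the side information may depend on the samples and their labels, but not on $g$.
The estimator $\hat g_c$ may use both, and it may evaluate $g$ on $S\cap I_c$ only.
It need not be linear or unbiased.
Its error is
\[
\err_c=\sup_g\big(\E\|\hat g_c-\bar g_c\|^2\big)^{1/2}.
\]

\textit{Benchmark.}
Let $\opt_t(m)$ be the infimum of $\max_c\err_c$ over all summaries of capacity $m$ of the first $t$ samples, and put
\begin{equation}
\OPT_t(m)=\max_{r\le t}\opt_r(m).
\end{equation}
This is the accuracy that can be maintained up to time $t$ by a learner who archives the whole stream and selects a fresh buffer after every arrival.

\textit{Assumptions.}
A \textit{one-pass sampler} of capacity $M$ maintains summaries with $|S_t|\le M$ and $S_t\subseteq S_{t-1}\cup\{t\}$, without seeing future samples.
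We assume that (i)~the stream and the query are independent of its random choices, and (ii)~it knows the bounds $k$ and $T$.
No distribution is assumed for the stream.

\subsection{Overview of CPR}

A sample is first \textit{held}, which means that it is kept with weight one.
It may later be \textit{released} and become a \textit{record}.
A record contains labels and a level $p\in\{1,\frac12,\frac14,\dots\}$, and the data of the sample are kept only with some probability.
The level may then be \textit{halved} repeatedly, until the record is deleted.

Releases and halvings have separate prices.
Releases add only variance, so their prices can rise slowly.
Halvings eventually add bias, so their prices rise faster.
The faster prices leave too many records, which is corrected by storing the data of only a fraction of them.
This exchange of bias for variance produces the denominator $\log\log k$.

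Fix integers $m\ge1$ and $A\ge1200$, and let the capacity be $M=Am$. Set
\begin{equation}
\kappa=\ln(1000k),\qquad b_1=\frac A{400},\qquad
\Psi=\Big(1+\frac{\kappa}{\ln b_1}\Big)^{1/2},\qquad b_2=\Psi b_1,
\label{eq:params}
\end{equation}
and let $\Gamma$ be the least power of two that is at least $7\ln(18kT^2m^3)$.
Throughout, powers of two may have negative exponents.

\subsection{Class Prices}

CPR keeps a target $\varepsilon$, initially the largest power of two not exceeding $1/(32m)$.
The target can only double, and it never exceeds $1/8$.
With $\bar N_c$ the least power of two that is at least $N_c$, define
\begin{equation}
\theta_c=2\varepsilon\bar N_c,\qquad
n_c=\min\Big\{\bar N_c,\frac{\bar N_c^2}{\theta_c^2}\Big\}\ge1,\qquad
f_c=\frac{n_c}{64k}.
\label{eq:tolerance}
\end{equation}
Here $\theta_c$ is the tolerated error in the class sum, and $n_c$ is roughly the memory that the class would need alone.
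A \textit{phase} of class $c$ is a maximal period during which $\theta_c$ is constant.
Since $\varepsilon$ and $\bar N_c$ never decrease, $f_c$ is constant during a phase as well.

Class $c$ has a load counter $u_{c,1}$ for releases and a load counter $u_{c,2}$ for halvings.
Both are set to zero whenever a phase of $c$ begins.
The two prices of the class are
\begin{equation}
\lambda_{c,j}=f_c\,b_j^{\,u_{c,j}/6},\qquad j=1,2.
\end{equation}

\subsection{Moves}

For a level $p$, define the size $s(p)=\max\{p,1/\Gamma\}$ and the multiplicity $w(p)=s(p)/p$.
Each sample has two independent variables $U_i,V_i$, uniform on $(0,1)$ and independent across samples.
Every held sample and every record has exactly one \textit{pending move}.

\textit{Release (kind 1).}
This move has size $1$.
It puts load $1/\theta_c^2$ on each $c\in Y_i$, except that the load is infinite if $\theta_c<1$.
The sample becomes a record with level $p_i=1$ and active set $Z_i=Y_i$.

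\textit{Halving from level $p$ (kind 2).}
This move has size $s(p)$ and puts load $w(p)/(p\theta_c^2)$ on each $c\in Z_i$.
Then every $c\in Z_i$ with $\theta_c=1/p$ leaves $Z_i$, and the level becomes $p/2$.
The record is deleted if $Z_i$ is empty or $U_i>\Gamma p/2$.

Making a move of kind $j$ adds its loads to the counters $u_{c,j}$.
The move is \textit{affordable} if it would increase $\sum_c\lambda_{c,j}$ by at most its size.
Levels and tolerances are powers of two, and tolerances never decrease, so
\begin{equation}
c\in Z_i\quad\Longrightarrow\quad p_i\ge1/\theta_c.
\label{eq:invariant}
\end{equation}
In particular, each sample undergoes $O(\log 2T)$ moves.

\subsection{Buffer Update and Replay}

Let $\rho_i$ be $1$ for a held sample, $s(p_i)/\Psi$ for a record, and $0$ after deletion.
This number never increases.
Algorithm~\ref{alg:cpr} uses it as the probability of storing the data of sample $i$.
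The moves do not depend on the variables $V_i$ or on which data are stored.

\begin{algorithm}[ht]
\caption{CPR update on the arrival of sample $t$}\label{alg:cpr}
\begin{algorithmic}[1]
\State Mark $t$ as held; update $N_c$ and the phases for $c\in Y_t$
\Loop
\State Make affordable moves, chosen by a fixed ordering, until none is left
\If{at most $M/4$ samples are held and $\sum_{\text{records}}s(p_i)\le\Psi M/4$}\label{line:test}
\State Leave the loop
\ElsIf{$\varepsilon<1/8$}
\State Double $\varepsilon$, which starts a new phase of every class
\Else
\State Halt, and answer $0$ to all further queries
\EndIf
\EndLoop
\State Evict the data of every stored sample $i$ with $V_i>\rho_i$
\State Store the data of $t$ if $V_t\le\rho_t$ and fewer than $M$ samples are stored
\end{algorithmic}
\end{algorithm}

To replay class $c$, give a stored sample $i\in I_c$ the weight $\omega_i=1$ if it is held, $\omega_i=\Psi/p_i$ if it is a record with $c\in Z_i$, and $\omega_i=0$ otherwise.
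The estimate is the weighted average
\begin{equation}
\hat g_c=\frac{\sum_{i\in S_t\cap I_c}\omega_i\,g(i)}{\sum_{i\in S_t\cap I_c}\omega_i},
\label{eq:estimate}
\end{equation}
with $0/0=0$.
Since every record has size at least $1/\Gamma$, the number of held samples and records never exceeds $1+(1+\Gamma\Psi)M/4$.
Besides its $M$ samples, CPR thus keeps three counters per class and $O(M\sqrt{\log 2k}\,\log(kTM))$ table entries of at most $k$ labels each.

\section{Theoretical Analysis of CPR}\label{sec:theory}

We first describe the offline optimum and then bound the cost of following it in one pass.
All statements refer to the model of Section~\ref{sec:setting}, and the Appendix contains their proofs.

\subsection{The Offline Optimum}

\begin{lemma}[Error forced by inclusion probabilities]\label{lem:test}
Consider any summary, and let $\pi_i=\Pr(i\in S)$.
Suppose that $\delta\in[0,1]^{I_c}$ vanishes wherever $\pi_i>1/4$ and satisfies $\sum_i\pi_i\delta_i^2\le1/4$.
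Then $\err_c\ge\sum_i\delta_i/(2N_c)$. In particular:
\begin{enumerate}[label=(\alph*)]
\item if $\sum_{i\in I_c}\pi_i\le\nu\le N_c/8$, then $\err_c\ge\frac18\min\{1,\nu^{-1/2}\}$;
\item if $t>4m$, then $\opt_t(m)\ge1/(16m)$.
\end{enumerate}
\end{lemma}

For $\theta>0$, define
\begin{equation}
\ell_\theta(1)=0,\qquad
\ell_\theta(p)=\min\Big\{\frac1{p\theta^2},\frac1\theta\Big\}\quad(0\le p<1).
\end{equation}
The two terms measure the variance from reweighting a sample and the bias from ignoring it.
Call $p\in[0,1]^t$ \textit{$\varepsilon$-feasible} if $\sum_{i\in I_c}\ell_{2\varepsilon N_c}(p_i)\le1$ for every class $c$.
Call it \textit{dyadic} if each entry is zero or a power of two.

\begin{theorem}[Offline characterization]\label{thm:offline}
If $\varepsilon>\opt_t(m)$, there is a dyadic $\varepsilon$-feasible $p$ with $\sum_ip_i\le8m$.
Conversely, if $p$ is $\varepsilon$-feasible, then independent sampling with probabilities $p_i$, which has expected size $\sum_ip_i$, admits estimators with $\max_c\err_c\le2\varepsilon$.
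\end{theorem}

Dependent sampling and nonlinear estimation therefore gain only constant factors, on every data set.
It suffices to compete with feasible vectors.

\subsection{One-Pass Replay Error}

Fix a moment of the run, a kind $j$, and a set $\mathcal A$ of classes.
Consider the moves of kind $j$, made or pending, of the samples in these classes.
A \textit{$P$-certificate} is a partition of these moves into sets $E_0$ and $E_1$ with two properties.
First, for each $c\in\mathcal A$, the loads that moves of $E_0$ have put on $c$ in its current phase, together with those that pending moves of $E_0$ would put on it, sum to at most $3$.
Second, the sizes of the moves in $E_1$ sum to at most $P$.

\begin{lemma}[Price bound]\label{lem:price}
If a $P$-certificate exists and $F=\sum_{c\in\mathcal A}f_c$, then
\[
\sum_{c\in\mathcal A}\lambda_{c,j}\le\sqrt{b_j}\,(F+P).
\]
If, in addition, $\mathcal A$ contains all classes and no move is affordable, then the pending moves of kind $j$ have total size at most $b_j(F+P)$.
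\end{lemma}

The lemma refers only to current phases, so the certificates used at different times need not be related.
Applied to one class, it bounds the accuracy lost by that class.
Applied to all classes, it bounds the memory.
Write
\begin{equation}
R(k,A)=1+\frac{\ln k}{\ln(A\ln 2k)}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $K$ with the following property.
For all integers $m,k,T\ge1$ and $A\ge1200$, and every stream of at most $T$ samples with at most $k$ labels each, CPR stores at most $Am$ samples and satisfies, at every time $t$,
\[
\max_c\err_c\le K\,R(k,A)\,\OPT_t(m).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $k_0$ and $K'>0$ with the following property.
For all $k\ge k_0$ and $1\le A\le k^{1/10}$, there are $m$ and $T$ such that every one-pass sampler of capacity $Am$ satisfies
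\[
\max_c\err_c\ge K'R(k,A)\,\OPT_T(m)>0
\]
at the end of some stream of length $T$ with at most $k$ labels per sample.
The sampler may use unlimited side information and computation.
\end{theorem}

For large $k$ and $1200\le A\le k^{1/10}$, the optimal ratio is therefore
$\Theta\big(\log k/\log(A\log k)\big)$.
In particular, a polylogarithmic increase in capacity leaves its order at $\log k/\log\log k$, and a constant ratio requires $A=k^{\Omega(1)}$.

\subsection{Implications for Replay}

The extra capacity can be exchanged for an additive term.

\begin{corollary}[Equal capacity]\label{cor:equal}
Under the assumptions of Theorem~\ref{thm:upper}, there is a one-pass sampler of capacity $m$ such that, for every time $t$ and class $c$,
\[
\err_c=O\big(R(k,1200)\,\OPT_t(m)+N_c^{-1/2}\big).
\]
\end{corollary}

For i.i.d.\ samples within a class, $N_c^{-1/2}$ is the worst-case order of the distance between the full class mean and the population mean.
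It is present even when every sample is kept.

The next statement transfers the bounds to training.
Its first part uses the stability argument of \cite[Theorem~1]{clar}.

\begin{corollary}[Parameter and margin error]\label{cor:margin}
Fix, independently of the sampler's randomness, differentiable convex losses $\phi_i$ on $\mathbb R^d$ with $\|\nabla\phi_i\|\le G$ and a differentiable $\mu$-strongly convex function $\Omega$.
Let $v^\star$ minimize $N_c^{-1}\sum_{i\in I_c}\phi_i+\Omega$.
Let $\hat v$ minimize the same objective with the class average replaced by the weighted average of Eq.~\eqref{eq:estimate}.
Under the assumptions of Theorem~\ref{thm:upper},
\[
\big(\E\|\hat v-v^\star\|^2\big)^{1/2}\le\frac{KG}{\mu}\,R(k,A)\,\OPT_t(m).
\]
The same bound holds for the margin deviation at any feature vector of norm at most one.
Conversely, Theorem~\ref{thm:lower} holds, with another constant, for the error of any estimator of $v^\star$, already for one-dimensional logistic losses with features $\pm1$ and $\Omega(v)=v^2/2$.
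\end{corollary}

\textit{Co-occurring classes.}
A conjunction of labels can be declared a class of its own.
Protecting all pairs replaces $k$ by at most $k^2$ and leaves the order of the ratio unchanged.
Protecting all conjunctions gives the ratio $O(k/\log k)$.
In both cases the benchmark is the optimum for the enlarged family of classes.

\textit{Scope.}
The guarantees concern the root-mean-square error of each fixed query.
They cover the gradient at $v^\star$, but not streams or queries that adapt to the buffer.
Optimality refers to arbitrary bounded queries, and prior knowledge of the future encoder can allow smaller errors.
The lower bound is a worst case over $m$, and we do not determine the ratio for each pair $(m,k)$.
The constants are large and have not been optimized, so the results make no prediction for a system with a handful of classes, such as the testbed of \cite{clar}.

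\section{Comparison with Existing Sampling Rules}\label{sec:compare}

We compare the rules on explicit streams; no experiments are reported.
An \textit{equal-quota} sampler divides its capacity evenly among the classes seen and fills each part with samples of that class.
This includes the sampler of \cite{clar} with any gate.
A \textit{coordinated} sampler has the multi-objective inclusion probabilities $\pi_i=\min\{1,\tau\max_{c\in Y_i}N_c^{-1}\}$ for some $\tau$ \cite{cohen}.

\begin{proposition}[Polynomial losses]\label{prop:rules}
Let $k\ge8$ and $A\ge1$.
In each case below there is an $m$ such that every sampler of the stated type and capacity $Am$, with any estimator, has the stated worst-class error at the end of some stream with at most $k$ labels per sample.
\begin{enumerate}[label=(\alph*)]
\item Equal-quota samplers: $\Omega(k^{1/2}A^{-1/2})\cdot\OPT_T(m)$.
\item Coordinated samplers: $\Omega(k^{1/3}A^{-1/2})\cdot\OPT_T(m)$.
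\item All one-pass samplers: $\Omega(k^{1/2}A^{-1/2})\cdot\opt_T(m)$.
\end{enumerate}
\end{proposition}

Equal quotas pay separately for classes that almost always occur together, and no gate can repair this.
Coordinated sampling shares those samples, but it overspends on the small private part of each class.
Part~(c) explains why the benchmark takes a maximum over prefixes: against the last prefix alone, every one-pass sampler has a polynomial loss.

\section{Conclusion}\label{sec:conclusion}

For bounded queries on streams fixed in advance, and with a sufficiently large constant multiple of the capacity, the worst-case cost of building a multi-label replay buffer in one pass is a factor $\Theta(\log k/\log\log k)$ over the accuracy that offline selection can maintain.
Class prices attain this factor, whereas equal quotas and coordinated sampling lose a power of $k$.
It remains open whether a constant factor is possible for i.i.d.\ label sets, and what the optimal factor is when the stream reacts to the trained model.

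\appendix
\section*{Appendix}

\section{Proofs of Lemma~\ref{lem:test} and Theorem~\ref{thm:offline}}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\Delta=\sum_i\delta_i$, which we may assume positive.
Draw a uniform sign $\xi$.
Given $\xi$, draw independent values $g(i)\in\{-1,1\}$ with means $\xi\delta_i$ for $i\in I_c$.
Condition on $S$ and on all other randomness of the summary, and let $O$ be the list of observed values. Put
\[
x=\sum_{i\in S\cap I_c}\delta_i^2,\qquad z=\frac1\Delta\sum_{i\in S\cap I_c}\delta_i\in[0,1].
\]
The conditional mean of $N_c\bar g_c$ given $(\xi,O)$ is a function of $O$ plus $\xi\Delta(1-z)$.
By the law of total variance, every estimator of $N_c\bar g_c$ has mean squared error at least $\Delta^2(1-z)^2\,\E\Var(\xi\mid O)$.
Let $P_\pm$ be the laws of $O$ given $\xi=\pm1$.
The Cauchy--Schwarz inequality gives
\[
\E\Var(\xi\mid O)=\sum_o\frac{2P_+(o)P_-(o)}{P_+(o)+P_-(o)}
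\ge\Big(\sum_o\sqrt{P_+(o)P_-(o)}\Big)^2
=\prod_{i\in S\cap I_c}(1-\delta_i^2)\ge(1-x)_+.
\]
Now $(1-x)_+(1-z)^2\ge1-x-2z$, and the hypotheses give $\E x\le1/4$ and $\E z\le1/4$.
The mean squared error for $N_c\bar g_c$, averaged over $g$ and the summary, is thus at least $\Delta^2/4$.
Some fixed $g$ attains this value, which proves the first claim.

For (a), at most $4\nu\le N_c/2$ samples of the class have $\pi_i>1/4$.
Take $\delta_i=\frac12\min\{1,\nu^{-1/2}\}$ on the others.
For (b), some sample $i$ has $\pi_i\le1/4$; choose $c\in Y_i$.
If $N_c\le8m$, take $\delta$ to be the indicator of $i$.
Otherwise apply (a) with $\nu=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Take a summary of capacity $m$ with worst-class error below $\varepsilon$.
Round $\min\{1,4\pi_i\}$ up to a dyadic value $p_i$.
Then $\sum_ip_i\le8m$, and $p_i<1$ implies $\pi_i\le p_i/4$.
Fix $c$, let $\theta=2\varepsilon N_c$, and suppose that $L=\sum_{i\in I_c}\ell_\theta(p_i)>1$.
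Set $\delta_i=\theta\ell_\theta(p_i)/L\in[0,1]$, which vanishes if $p_i=1$.
We have $\sum_i\delta_i=\theta$ and $p_i\delta_i\le1/\theta$, so $\sum_i\pi_i\delta_i^2\le1/4$.
Lemma~\ref{lem:test} gives $\err_c\ge\varepsilon$, a contradiction.

For the converse, estimate the class sum by adding $g(i)/p_i$ over the stored samples of the class with $p_i\ge\min\{1,1/\theta\}$.
Let $a\in[0,1]$ be the part of $\sum_{i\in I_c}\ell_\theta(p_i)$ that comes from samples below this threshold.
The bias has norm at most $a\theta$, and the variance is at most $(1-a)\theta^2$.
The mean squared error of the class sum is therefore at most $\theta^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:price} and Construction of Certificates}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Drop the index $j$.
The difference $\lambda_c-f_c$ is the sum of the price increases of $c$ during its current phase.
The moves of $E_0$ advanced $u_c$ over disjoint subintervals of $[0,u_c]$ of total length at most $3$.
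Since $u\mapsto f_cb^{u/6}$ is increasing and convex, they contributed at most
\[
f_cb^{u_c/6}-f_cb^{(u_c-3)/6}=(1-b^{-1/2})\lambda_c .
\]
A move of $E_1$ was affordable when it was made, so its contributions to all classes together are at most its size.
Summing over $\mathcal A$ gives
$\sum_c\lambda_c-F\le(1-b^{-1/2})\sum_c\lambda_c+P$, which is the first claim.

For the second claim, let $e\in E_0$ be a pending move with size $s_e$ and loads $d_{e,c}\le3$.
It is not affordable, so convexity gives
\[
s_e<\sum_c\lambda_c\big(b^{d_{e,c}/6}-1\big)\le(\sqrt b-1)\sum_c\lambda_c\,\frac{d_{e,c}}3 .
\]
These sizes sum to at most $(\sqrt b-1)\sum_c\lambda_c\le(b-\sqrt b)(F+P)$.
The pending moves of $E_1$ add at most $P$.
\end{proof}

\begin{lemma}[Certificates from feasible vectors]\label{lem:cert}
Fix a time $r$ and a possible value $\varepsilon$ of the target, which together determine the tolerances $\theta_c$.
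Let $\mathcal A$ be a set of classes.
Let $p^*$ be a deterministic dyadic vector on their samples such that $\sum_{i\in I_c}\ell_{\theta_c}(p_i^*)\le1$ for all $c\in\mathcal A$, and put $P^*=\sum_ip_i^*$.
There is an event, determined by the $U_i$ and of probability at least $1-(|\mathcal A|+1)e^{-\Gamma/7}$, on which the following holds.
At every moment of step $r$ at which the target equals $\varepsilon$, both kinds of move have a $(10P^*+1)$-certificate for $\mathcal A$.
\end{lemma}

\begin{proof}
\textit{Releases.}
Put the release of $i$ in $E_0$ exactly when $p_i^*<1$.
If $\theta_c<1$, then $\ell_{\theta_c}(p)>1$ for all $p<1$, so no sample of $c$ has its release in $E_0$.
If $\theta_c\ge1$, then $\ell_{\theta_c}(p)\ge1/\theta_c^2$ for all $p<1$, so the loads on $c$ sum to at most $1$.
The set $E_1$ has total size at most $P^*$.

\textit{Halvings.}
A halving of $i$ from level $p$ can be made or pending only if $U_i\le\Gamma p$, which has probability $1/w(p)$.
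We bound sums over all pairs $(i,p)$ with this property.
These sums do not depend on the decisions of the algorithm.
Put $(i,p)$ in $E_0$ exactly when $p>p_i^*$.

By Eq.~\eqref{eq:invariant}, the relevant loads of $E_0$ on $c$ sum to at most
\begin{equation}
\sum_{i\in I_c}\ \sum_{p>p_i^*,\ p\ge1/\theta_c}\frac{w(p)}{p\theta_c^2}\,\one\{U_i\le\Gamma p\},
\label{eq:cheap}
\end{equation}
where $p$ ranges over levels.
The inner sum is empty if $p_i^*=1$.
Otherwise its mean is at most $\min\{1/(p_i^*\theta_c^2),2/\theta_c\}\le2\ell_{\theta_c}(p_i^*)$.
Hence Eq.~\eqref{eq:cheap} has mean at most $2$.
Only levels $p<1/\Gamma$ give random terms, and for each $i$ these terms sum to at most
\[
\sum_{p\ge1/\theta_c}\frac1{\Gamma p^2\theta_c^2}\le\frac4{3\Gamma}.
\]
The contributions of different samples are independent, so the variance is at most $8/(3\Gamma)$.
By Bernstein's inequality, Eq.~\eqref{eq:cheap} exceeds $3$ with probability at most
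\[
\exp\Big(-\frac1{2\,(8/(3\Gamma)+4/(9\Gamma))}\Big)\le e^{-\Gamma/7}.
\]

In $E_1$, the pairs with $p\ge1/\Gamma$ have total size at most $2P^*$.
Each remaining pair has size $1/\Gamma$.
Let $H_i$ count the remaining pairs of sample $i$.
Then $\Pr(H_i\ge h)\le\Gamma p_i^*2^{1-h}$ for $h\ge1$, so
\[
\E e^{H_i/2}\le1+\Gamma p_i^*\,\frac{\sqrt e-1}{1-\sqrt e/2}\le e^{4\Gamma p_i^*}.
\]
By independence and Markov's inequality, $\sum_iH_i/\Gamma$ exceeds $8P^*+1$ with probability at most $e^{-\Gamma/2}$.
A union bound completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The last line of Algorithm~\ref{alg:cpr} enforces the capacity.
Fix $t$ and write $\OPT=\OPT_t(m)$.
If $t\le4m$, all tolerances are at most $1/2$ under the initial target.
No sample is released, the test in line~\ref{line:test} always succeeds, and the error is zero.

Let $t>4m$, so that
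\begin{equation}
1/m\le16\OPT
\label{eq:floor}
\end{equation}
by Lemma~\ref{lem:test}(b).
Let $\varepsilon^\dagger\le2\OPT$ be the least power of two that exceeds $\OPT$.
It is larger than the initial target.
We always have $\|\hat g_c-\bar g_c\|\le2$, so the theorem is immediate if $\varepsilon^\dagger>1/8$.
Assume from now on that $\varepsilon^\dagger\le1/8$.

\medskip\noindent\textit{Step 1: A good event.}
We apply Lemma~\ref{lem:cert} in two ways.

First, take any $r\le t$, any class $c$ seen by time $r$, and any possible target.
Use $\mathcal A=\{c\}$ and the constant vector $p_i^*=\min\{1,\bar N_c/\theta_c^2\}$.
It satisfies the hypothesis, and $10P^*+1\le11n_c$.
Lemma~\ref{lem:price} then gives $b_j^{u_{c,j}/6}\le\sqrt{b_j}\,(1+704k)$, and hence
\begin{equation}
u_{c,j}\le L_j:=3+\frac{6\kappa}{\ln b_j},\qquad j=1,2.
\label{eq:loads}
\end{equation}

Second, take any $r\le t$, the target $\varepsilon^\dagger$, and the set of all classes seen by time $r$.
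Theorem~\ref{thm:offline} supplies a dyadic $\varepsilon^\dagger$-feasible vector $p^*$ with $P^*\le8m$.
It satisfies the hypothesis, since $\theta_c\ge2\varepsilon^\dagger N_c$ and $\ell_\theta$ is nonincreasing in $\theta$.

We claim that $F=\sum_cf_c\le P^*$.
In class $c$, at most $\theta_c\le N_c/2$ samples have $p_i^*<\min\{1,1/\theta_c\}$.
So either at least $N_c/4$ samples have $p_i^*=1$, or at least $N_c/4$ have $1/\theta_c\le p_i^*<1$.
In the second case, the reciprocals of these values sum to at most $\theta_c^2$, and by the Cauchy--Schwarz inequality the values sum to at least $N_c^2/(16\theta_c^2)$.
Since $N_c\ge\bar N_c/2$, both cases give $\sum_{i\in I_c}p_i^*\ge n_c/64=kf_c$.
Each sample lies in at most $k$ classes, so summing over $c$ proves the claim.

Thus $F+10P^*+1\le89m$.
When no move is affordable, Lemma~\ref{lem:price} shows that at most $89b_1m\le M/4$ samples are held and that the records have total size at most $89b_2m\le\Psi M/4$.
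The test in line~\ref{line:test} therefore succeeds whenever the target equals $\varepsilon^\dagger$.

Let $\mathcal G$ be the intersection of all the events used.
There are at most $T$ times, $kT$ classes, and $8m$ possible targets, so
\[
\Pr(\mathcal G^{\mathsf c})\le18mkT^2e^{-\Gamma/7}\le m^{-2}.
\]
On $\mathcal G$ and up to time $t$, the algorithm does not halt, the target stays at most $\varepsilon^\dagger$, and Eq.~\eqref{eq:loads} holds in every phase.

\medskip\noindent\textit{Step 2: Summing over phases.}
Fix a class $c$ and a query $g$.
Let $N=N_c$ and $\theta=2\varepsilon^\dagger\bar N_c$ at time $t$, so that $\theta/N\le8\OPT$.
On $\mathcal G$, the tolerances of the phases of $c$ are distinct powers of two not exceeding $\theta$.
They sum to at most $2\theta$, and their squares sum to at most $2\theta^2$.

Let $Q_1$ be the number of released samples of class $c$.
Let $Q_2$ be the sum of $w(p)/p$ over the halvings that put load on $c$.
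Let $Q_3$ be the sum of $w(p)$ over the halvings at which $c$ left the active set.
A halving of the last type puts load $w(p)/\theta_c$ on $c$, where $\theta_c$ is the tolerance at that moment.
Equation~\eqref{eq:loads} therefore gives, on $\mathcal G$,
\begin{equation}
Q_1\le2\theta^2L_1,\qquad Q_2\le2\theta^2L_2,\qquad Q_3\le2\theta L_2 .
\label{eq:Q}
\end{equation}

\medskip\noindent\textit{Step 3: Error of the records.}
For $i\in I_c$, let $W_i=1$ until $i$ is released.
Afterward, let $W_i=w(p_i)$ if $i$ is a record with $c\in Z_i$, and $W_i=0$ otherwise.
Define $W_i^+$ in the same way, except that it is frozen at $w(p)$ if $c$ leaves $Z_i$ in a halving from level $p$.
If the algorithm halts, all these variables keep their last values.
Then $W_i\le W_i^+$ and $\sum_i(W_i^+-W_i)=Q_3$.

The variable $W_i^+$ changes only in a halving from a level $p\le1/\Gamma$ at which $c$ stays active.
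Before this move, the run has revealed about $U_i$ only that $U_i\le\Gamma p$.
So, with conditional probability $1/2$ each, $W_i^+$ doubles or becomes zero.
Along the sequence of moves, which has bounded length, $W_i^+$ is thus a martingale with mean one.
Likewise, $\sum_i(W_i^+-1)g(i)$ is a martingale, and its increment at such a move has conditional second moment at most $w(p)^2\le w(p)/p$.

Stop this martingale just before the first move that would take $Q_2$ above $2\theta^2L_2$.
This is a stopping time, since the next move is determined by the past.
The stopped martingale has second moment at most $2\theta^2L_2$, and on $\mathcal G$ it is never stopped.
Together with Eq.~\eqref{eq:Q} and $L_2\ge3$, this gives
\begin{equation}
\E\Big[\one_{\mathcal G}\Big\|\sum_{i\in I_c}W_ig(i)-N\bar g_c\Big\|^2\Big]
\le4\theta^2L_2+8\theta^2L_2^2\le10\theta^2L_2^2 .
\label{eq:records}
\end{equation}

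\medskip\noindent\textit{Step 4: Error from storing a subset of the records.}
Condition on all the $U_i$, and suppose that $\mathcal G$ holds.
The indicators $\chi_i=\one\{V_i\le\rho_i\}$ at time $t$ are independent.
Define $\omega_i$ as in Eq.~\eqref{eq:estimate} for every $i\in I_c$, whether or not it is stored, so that $\omega_i\rho_i=W_i$.
The sum $\sum_i\omega_i\chi_ig(i)$ then has conditional mean $\sum_iW_ig(i)$.
Held samples add nothing to its variance, and a record with $c\in Z_i$ adds at most $W_i^2/\rho_i=\Psi w(p_i)/p_i$.

At most $Q_1$ of these records have level one.
For any other, $w(p_i)/p_i$ is at most four times the contribution of its last halving to $Q_2$.
The conditional variance is therefore at most $\Psi(Q_1+4Q_2)\le10\Psi\theta^2L_1$, where we used $L_2\le L_1$.
With $X_g=\sum_i\omega_i\chi_ig(i)-N\bar g_c$, Eq.~\eqref{eq:records} yields
\begin{equation}
\E\big[\one_{\mathcal G}\|X_g\|^2\big]\le10\theta^2(\Psi L_1+L_2^2).
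\label{eq:X}
\end{equation}
The same bound holds for $X_1$, the variable obtained from the constant query $1$.

\medskip\noindent\textit{Step 5: A full buffer, and normalization.}
A sample with $\chi_i=1$ is stored at time $t$ unless it found the buffer full on arrival.
That requires at least $M$ earlier samples $l$ to satisfy $V_l\le\rho_l$ at the end of step $i$.
Let $J_i$ indicate this event.
Given the $U$'s, it is independent of $V_i$.
On $\mathcal G$, the test in line~\ref{line:test} ensures $\sum_l\rho_l\le M/2$, so a Chernoff bound shows that its conditional probability is at most
\[
2^{-M}e^{M/2}\le e^{-M/6}\le m^{-2}.
\]
The lost weight is at most $\Lambda=\sum_i\omega_i\chi_iJ_i$, and
\[
\E[\one_{\mathcal G}\Lambda]\le m^{-2}\sum_{i\in I_c}\E W_i^+=N/m^2 .
\]

Let $a_g$ and $a_1$ be the numerator and denominator of Eq.~\eqref{eq:estimate}, each divided by $N$.
Since $a_g=a_1\hat g_c$ and $\|\hat g_c\|\le1$, we have $\|\hat g_c-a_g\|\le|a_1-1|$.
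On $\mathcal G$, it follows that
\[
\|\hat g_c-\bar g_c\|\le\min\Big\{2,\ \frac{\|X_g\|+|X_1|+2\Lambda}N\Big\},
\qquad\text{so}\qquad
\|\hat g_c-\bar g_c\|^2\le\frac{3\|X_g\|^2+3X_1^2}{N^2}+\frac{12\Lambda}N .
\]
Outside $\mathcal G$, the squared error is at most $4$.
Using Eqs.~\eqref{eq:floor} and~\eqref{eq:X},
\begin{equation}
\E\|\hat g_c-\bar g_c\|^2\le60\,\frac{\theta^2}{N^2}(\Psi L_1+L_2^2)+\frac{16}{m^2}
=O\big((\Psi L_1+L_2^2)\OPT^2\big).
\label{eq:final}
\end{equation}

\medskip\noindent\textit{Step 6: The parameters.}
Put $a=\ln b_1>1$, $x=\Psi^2=1+\kappa/a$, and $R'=1+\kappa/(a+\ln\kappa)$.
Since $a\ge(\ln A)/7$ and $\kappa\le7+\ln k$, we have $R'=O(R(k,A))$.
The inequality $\ln\kappa\le\ln a+\ln x\le a+\ln x$ has two consequences.
First, $\ln b_2=a+\frac12\ln x\ge\frac12(a+\ln\kappa)$, so $L_2\le12R'$.
Second, $a+\ln\kappa\le a(2+\ln x)$, so $R'\ge x/(2+\ln x)$ and
\[
\Psi L_1\le6x^{3/2}\le6R'^2\,\frac{(2+\ln x)^2}{\sqrt x}=O(R'^2).
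\]
Substitution in Eq.~\eqref{eq:final} proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

Set
\[
D=\lceil16A\ln k\rceil,\qquad h=\Big\lfloor\frac{\ln k}{2\ln D}\Big\rfloor,\qquad m=4D^{h-1}.
\]
For large $k$ and $A\le k^{1/10}$, we have $h\ge4$ and $h=\Omega(R(k,A))$.
Also $D\ge16Ah$ and $D^{2h}\le k$.

\medskip\noindent\textit{The streams.}
Write $[D]=\{1,\dots,D\}$.
The classes are the pairs $(a,b)$ of a \textit{tree} $a\in[D]^{h-1}$ and a \textit{leaf} $b\in[D]^h$.
There are fewer than $k$ classes, so every label set is admissible.
A stream is specified by a tree $\alpha$.
Call a tree \textit{open at stage $j$} if its first $j-1$ coordinates agree with those of $\alpha$.
There are $D^{h-j}$ such trees.

The stream starts with $h$ \textit{common samples} that carry all labels.
Stages $j=1,\dots,h$ follow, each in two parts.
\begin{enumerate}
\item For every open tree $a$ and every $z\in[D]^j$, one \textit{node sample} arrives. Its labels are the classes $(a,b)$ such that $b$ begins with $z$. The stage has $D^h$ node samples, in lexicographic order.
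\item If $j<h$, a \textit{burst} of $h^2$ samples arrives. Each carries all classes of the trees that are open at stage $j$ and not at stage $j+1$.
\end{enumerate}
The samples have identical content apart from their labels.
The length $T$ does not depend on $\alpha$.
It exceeds $4m$, so $\OPT_T(m)>0$ by Lemma~\ref{lem:test}(b).

\medskip\noindent\textit{The benchmark is at most $1/h$.}
Consider the following buffer, which is allowed to depend on $\alpha$.
It keeps all common and burst samples, at most $h^3\le D^{h-1}$ in total.
It admits a node sample of stage $j$ exactly when $j<h$ and its tree is open at stage $j+1$.
It evicts the node samples of a tree when the burst carrying that tree's classes is complete.
During stage $j$ it contains at most $D^{h-j}\sum_{l=1}^{j-1}D^l\le2D^{h-1}$ older node samples and at most $D^{h-1}$ new ones.
Its size is therefore at most $m$.

Estimate $\bar g_c$ by the sum of the stored values divided by $N_c$.
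Nothing is missing while the common samples arrive.
Afterward, a class whose burst is complete misses at most $h$ of at least $h^2$ samples.
Any other class misses at most one of at least $h$ samples.
Hence $\OPT_T(m)\le1/h$.

\medskip\noindent\textit{Every one-pass sampler has constant error.}
Draw $\alpha$ and a leaf $\beta$ uniformly and independently.
At time $T$, class $(\alpha,\beta)$ consists of the $h$ common samples and one node sample $x_j$ from each stage.
Up to the last node sample of stage $j$, the stream depends only on $\alpha_1,\dots,\alpha_{j-1}$.
Given these coordinates, $x_j$ is uniform among the $D^h$ node samples of the stage and independent of the buffer at that moment.
So it lies in that buffer with probability at most $Am/D^h\le1/(4h)$.
If it does not, it never returns.
With probability at least $3/4$, the final buffer therefore contains none of $x_1,\dots,x_h$.
Fix $(\alpha,\beta)$ for which this holds with probability at least $3/4$ over the sampler's randomness.

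Let $g_+$ and $g_-$ equal $1$ on the common samples, and equal $+1$ and $-1$, respectively, on $x_1,\dots,x_h$.
Their class means are $1$ and $0$.
When no $x_j$ is stored, the estimator gives the same answer to both, and its two squared errors have average at least $1/4$.
One of the two queries thus has mean squared error at least $3/16$.
Consequently $\max_c\err_c\ge0.4\ge0.4\,h\OPT_T(m)$. \hfill$\square$

\section{Proofs of the Corollaries and of Proposition~\ref{prop:rules}}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Make the moves of CPR with $A=1200$, but store data with probabilities $\rho_i/1200$ and limit the buffer to $m$ samples.
Multiply all weights by $1200$, which leaves Eq.~\eqref{eq:estimate} unchanged.
Steps 1--3 of Appendix~\ref{app:upper} are unaffected.
In Step~4, the conditional variance is now at most $1200(N+10\Psi\theta^2L_1)$.
In Step~5, the storage probabilities sum to at most $m/2$, so the buffer is found full with probability at most $e^{-m/6}=O(m^{-2})$.
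This proves the claim for $t>4m$.
For $t\le4m$, all samples are held, and Steps 4 and~5 give a mean squared error of $O(1/N+1/m^2)=O(1/N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Let $\hat{\mathcal J}$ be the replay objective, and use the query $g(i)=\nabla\phi_i(v^\star)/G$, which does not depend on the sampler's randomness.
The weights are nonnegative, so $\hat{\mathcal J}$ is $\mu$-strongly convex.
The full objective has zero gradient at $v^\star$, and hence
\[
\mu\|\hat v-v^\star\|\le\|\nabla\hat{\mathcal J}(v^\star)\|=G\|\hat g_c-\bar g_c\|.
\]
Theorem~\ref{thm:upper} gives the first bound, and the Cauchy--Schwarz inequality gives the margin bound.

For the converse, the proof of Theorem~\ref{thm:lower} uses only queries with values $\pm1$.
Let these values be the features, so that $\phi_i(v)=\ln(1+e^{-vg(i)})$.
With $\sigma$ the sigmoid, $\phi_i'(v)=\sigma(v)-(1+g(i))/2$, and so $\bar g_c=2v^\star+2\sigma(v^\star)-1$.
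The right side is a $\frac52$-Lipschitz function of $v^\star$.
An estimator of $v^\star$ therefore yields an estimator of $\bar g_c$ with at most $5/2$ times its error.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Let $m$ be an even square, specified below, and let $n>8Am$ be a multiple of $\sqrt m$.

For (a) and (b), the stream has $n$ samples with labels $\{1,\dots,k\}$, then $n$ samples with label $\{0\}$, and then $n/\sqrt m$ samples with label $\{c\}$ for each $c=1,\dots,k$.
An offline summary can keep a uniform subset of size $m/2$ from each of the first two blocks, or the whole block while it is smaller, and answer with the corresponding sample mean.
Ignoring the third block changes a class mean by at most $2/\sqrt m$.
Hence $\OPT_T(m)\le4/\sqrt m$.

In (a), let $m$ be the largest even square not exceeding $k$.
At most $Am/(k+1)\le A$ samples of class $0$ are stored.
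Lemma~\ref{lem:test}(a) gives $\err_0\ge1/(8\sqrt A)$, which proves the claim.

In (b), let $m$ be the largest even square not exceeding $k^{2/3}$.
The expected number of stored samples of class $0$ is $\min\{n,\tau\}\le Am$, so it equals $\tau$.
The expected number from the third block is $k\tau/(\sqrt m+1)\le Am$.
Hence $\tau\le2Am^{3/2}/k\le2A$, and Lemma~\ref{lem:test}(a) gives $\err_0\ge1/(8\sqrt{2A})$.

For (c), take $m$ as in (a), and begin with $k+1$ disjoint classes of $n$ samples each.
After these arrivals, some class $c$ has at most $Am/(k+1)\le A$ stored samples in expectation.
Continue with $n^2$ samples that carry all labels except $c$.
No sample of $c$ can return, so $\err_c\ge1/(8\sqrt A)$.
Uniform subsets of size $m/2$ from class $c$ and from the last block give $\opt_T(m)\le\sqrt{2/m}+2/n\le4/\sqrt m$.
\end{proof}

\end{document}
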